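# Tight Bounds on Resets for Automata Learning with Bounded Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L^\#_h$ algorithm of Kruger, Garhewal and Vaandrager learns, without equivalence queries, any finite state machine whose states are separated by words of length $h$. For $n$ states and $k$ inputs it poses $\Theta(knK)$ output queries, where $K=k^h$, and each query costs a reset. We ask how many of these resets are necessary. In general almost all of them are. For strongly connected machines the answer is very different. If the learner has no bound on $n$ and sends polynomially many input symbols, then for $n\ge 4hK$ the optimal number of queries is $\Theta(K^2+K\log\log n)$ for deterministic learners, $\Theta(K^2)$ for randomized learners that never err, and $\Theta(K)$ for learners with bounded error. The quadratic lower bound persists for machines with two outputs. Our algorithms use adaptive queries, and this is essential: for fixed $k$ and $h$, a learner whose output queries are preset needs $\Omega(n/\log n)$ queries, even if it may also pose equivalence queries.

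**Keywords:** active automata learning; finite state machines; resets; adaptive queries; complete test suites; lower bounds.

## 1. Introduction

In active automata learning (Angluin, 1987), a learner identifies an unknown finite state machine (FSM) by experiment. An *output query* resets the machine, feeds it an input word and records the response. An *equivalence query* submits a hypothesis and returns a counterexample if there is one. A real black box does not answer equivalence queries, and resetting it may cost far more than sending an input.

Each of these two resources can be avoided on its own. Rivest and Schapire (1993) and Groz et al. (2020) learn strongly connected machines without resets, with the help of counterexamples. Kruger et al. (2023) observed that in most of their benchmarks all states are separated by words of length one or two. They introduced the class of *$h$-FSMs*, in which length $h$ suffices, and an algorithm $L^\#_h$ that learns this class without counterexamples. With $n$ states, $k$ inputs and $K=k^h$, it poses between $((k-1)n+1)K$ and $knK$ output queries. This lower bound concerns $L^\#_h$ only. We ask whether both resources can be saved at once: *how many resets does it take to learn an $h$-FSM from output queries alone?*

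The closest earlier work is by Groz et al. (2015). They need neither resets nor counterexamples, but are given a bound on $n$ as well as a set of words that separates all states. The length of their experiment is a polynomial whose degree depends on the size of that set. Work on minimizing resets in testing, such as Hierons and Ural (2010), also bounds the number of states. Vaandrager and Melse (2025) argue that such bounds are rarely available, and instead bound the distance of states from a given set of access words. For $h$-FSMs of unknown size we know of no bound better than that of $L^\#_h$.

In a different model, Bender et al. (2002) showed that a robot needs $\Theta(\log\log n)$ pebbles to map a directed graph of unknown size in polynomial time. We borrow their idea of repeatedly squaring an estimate of $n$.

Our results are the following.

1. On general $h$-FSMs, no learner that is always correct improves on the lower bound for $L^\#_h$ by more than the cost of $h+1$ states.
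2. For strongly connected $h$-FSMs and polynomially many input symbols, we determine the optimal number of queries up to a constant factor, for all $k\ge2$, $h\ge1$ and $n\ge4hK$. It is $\Theta(K^2+K\log\log n)$, $\Theta(K^2)$ or $\Theta(K)$, according as the learner is deterministic, zero-error or bounded-error.
3. Every strongly connected $h$-FSM, however large, has a suite of $K^2+2K$ tests that detects every inequivalent $h$-FSM. This is optimal up to a constant factor.
4. Kruger et al. ask whether adaptive queries improve the asymptotic complexity of learning. For this class, with $k$ and $h$ fixed and polynomially many symbols, they reduce the number of queries from $\Omega(n/\log n)$ to $\Theta(\log\log n)$.

Section 2 fixes the model. Section 3 states the lower bounds, Section 4 describes algorithms that match them, and Section 5 lists open problems. The proofs are in Appendix A.

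## 2. A Brief Introduction to $h$-FSMs

Fix a set $I$ of $k\ge2$ inputs and a number $h\ge1$, and let $K=k^h$. An FSM is a deterministic, complete Mealy machine over $I$ with initial state $q_0$. We write $q\cdot u$ for the state reached from $q$ by the word $u$, and $\epsilon$ for the empty word. Two states are *equivalent* if they respond equally to all words, and two machines are equivalent if their initial states are. Targets are taken to be minimal.

The *signature* of a state is the list of its responses to the $K$ words in $I^h$. A minimal FSM is an *$h$-FSM* if its states have distinct signatures. The least such $h$ is the MS3 value of Kruger et al. (2023), also known as the degree of distinguishability (Trakhtenbrot and Barzdin, 1973). We write $\mathcal S_h$ for the class of strongly connected $h$-FSMs.

The algorithm $L^\#_h$ maintains a basis of pairwise distinguished states, and queries the access word of each of them followed by every word in $I^{h+1}$. It learns every $h$-FSM within the query bounds quoted above (Kruger et al., 2023, Theorems 5 and 6).

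As an example, take a counter modulo $n$ with two inputs: $\mathsf{inc}$ increments the counter and outputs $\surd$, and $\mathsf{read}$ outputs its value. This machine is in $\mathcal S_1$, and $L^\#_1$ spends at least $2n+2$ queries on it.

A *learner* knows $I$ and $h$, but has no bound on the number of states or outputs. Unless stated otherwise it poses only output queries. These may be *adaptive*: each input, and the decision to end the query, may depend on all earlier outputs. In a *preset* query the word is fixed at the start of the query.

A learner for a class must halt with probability 1 on every member. *Deterministic* learners and randomized *zero-error* learners always return a machine equivalent to the target. *Bounded-error* learners do so with probability at least $2/3$. For randomized learners we count queries and symbols in expectation. A learner has *exponent* $c\ge1$ if it sends at most $(nK)^c$ input symbols to every target with $n$ states.

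A finite set $T\subseteq I^*$ of *tests* is *complete* for $\mathcal M$ within a class if every member of the class that agrees with $\mathcal M$ on $T$ is equivalent to $\mathcal M$. The queries in any halting run of a zero-error learner form a complete set for its target, since with the same coin tosses the learner behaves identically on every machine that agrees on them.

## 3. Lower Bound Results

If a machine has a sink, a query can be made to fall into it just after testing one continuation of one transition. Long queries are then useless, and exhaustive lookahead is essentially optimal. In a strongly connected machine the same argument still applies to the identity of the initial state.

**Theorem 1**

1. *For every $n\ge h+2$ there is an $h$-FSM with $n$ states on which every zero-error learner for all $h$-FSMs poses at least $((k-1)(n-h-1)+1)K$ queries, and every bounded-error learner poses at least a third of that number.*
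2. *There is a machine in $\mathcal S_h$ with at most $4K$ states on which every bounded-error learner for $\mathcal S_h$ poses at least $K/3$ queries.*

The next bound is our main one. To be certain where a word leads, the learner has to try all $K$ continuations. The queries that do so scatter in $K$ directions, and each is useless until the learner knows where its direction leads. We show that this knowledge can be arranged to grow one piece at a time. At the halfway point, a constant fraction of $K^2$ different queries are stranded.

**Theorem 2**

1. *There is a machine in $\mathcal S_h$ with $hK$ states for which every set of tests that is complete within $\mathcal S_h$ has at least $K^2/9$ elements, whatever their length.*
2. *If $K$ exceeds an absolute constant, there is a machine in $\mathcal S_h$ with $hK$ states and outputs $\{0,1\}$ with the following property. Every set of tests of total length at most $2^{K/(20h)}$ that is complete for it within the members of $\mathcal S_h$ with outputs $\{0,1\}$ has at least $K^2/24$ elements.*

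Against a deterministic learner, an adversary can do more. Fewer than $K$ queries never reveal the full signature of a new state. So after every $K-1$ queries the adversary may declare that they ran through new states. Each such step increases the size of the target only polynomially.

**Theorem 3** *For every $n\ge K$, every deterministic learner for $\mathcal S_h$ with exponent $c$ poses more than*
$$(K-1)\,\lfloor \log_{c+2}\log_K n\rfloor$$
*queries on some target with at most $n$ states.*

Finally, consider a combination lock (Moore, 1956) that displays how many correct symbols have been entered. One adaptive query opens it, whereas a preset query of polynomial length gains only logarithmically many symbols.

**Theorem 4** *Let $n\ge4$ and $m=\lceil\log_k(144\,n\,(nK)^c)\rceil$. Consider a bounded-error learner for $\mathcal S_h$ with exponent $c$ that may pose equivalence queries and preset output queries. For some target with $n$ states and some choice of counterexamples, it poses at least $(n-3)/(4m)$ queries in total.*

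## 4. Replacing Resets by Loops

A *loop* of a machine is a word that leads from its initial state back to that state. In an $h$-FSM, once the signature of $q_0$ is known, $K$ queries decide whether a word is a loop. Our learner certifies, for each $w\in I^h$, one loop $\rho_w$ that begins with $w$. It can then observe one entry of a signature and return to $q_0$ without a reset. As a result, $K$ queries suffice to verify any number of further loops.

The learner first queries all words in $I^h$ to obtain the signature of $q_0$. It then applies the following rules in order.

**(R1) Guess.** Use one adaptive query to obtain a strongly connected hypothesis $\mathcal H$. As its initial state choose a state with the signature of $q_0$. If either step fails, repeat (R1).

**(R2) Return.** For each $w\in I^h$ for which $\rho_w$ is still undefined, take a shortest loop $\rho$ of $\mathcal H$ that begins with $w$, and query $\rho v$ for all $v\in I^h$. If $q_0\cdot\rho$ has the signature of $q_0$, set $\rho_w=\rho$ permanently. Otherwise go to (R1).

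**(R3) Check.** For each state $t$ of $\mathcal H$ let $a_t$ be a shortest access word. Extend each word $a_tv$ with $v\in I^{h+1}$ to a loop of $\mathcal H$ in a shortest way, and call these loops $u_1,\dots,u_m$. For each $w\in I^h$, query
$$u_1\,\rho_w\,u_2\,\rho_w\cdots u_m\,\rho_w .$$
If every $\rho_w$ is a loop of $\mathcal H$ and all responses agree with $\mathcal H$, return $\mathcal H$. Otherwise go to (R1).

For the counter of Section 2, a correct guess gives $\rho_{\mathsf{read}}=\mathsf{read}$ and $\rho_{\mathsf{inc}}=\mathsf{inc}^n$. Apart from the guesses, the learner then needs $2+4+2$ queries, whatever the value of $n$.

Rule (R1) uses the method of Rivest and Schapire (1993): it runs one copy of $L^\#_h$ for each response to a homing word. The deterministic learner chooses a word that is homing for all $h$-FSMs up to an estimated size, and squares the estimate after each failure. The randomized learners choose a random word, and test the hypothesis at random within the same query, in the spirit of Yannakakis and Lee (1995). For $h$-FSMs, the reliability of that test does not depend on the size of the target. The bounded-error learner stops after its first guess.

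**Theorem 5** *There are an absolute constant $c_0$ and learners for $\mathcal S_h$ with exponent $c_0$ that pose at most the following numbers of queries on targets with $n$ states:*

1. *$K^2+K+(K+1)\big(1+\lceil\log_2\log_K\max(n,K)\rceil\big)$, deterministically;*
2. *$K^2+4K$, with zero error;*
3. *$K+1$, with bounded error.*

*Moreover, every member of $\mathcal S_h$ has a set of at most $K^2+2K$ tests that is complete within all $h$-FSMs.*

We have $\log\log n=\log\log_Kn+\log\log K$ and $K\log\log K\le K^2$. Theorems 1, 2, 3 and 5 therefore match.

**Corollary 6** *Fix $c\ge c_0$ and let $n\ge4hK$. Among learners for $\mathcal S_h$ with exponent $c$, the optimal worst-case number of queries on targets with at most $n$ states is as follows. The hidden constants depend only on $c$.*

| Learner | Queries |
|---|---|
| deterministic | $\Theta(k^{2h}+k^h\log\log n)$ |
| zero-error | $\Theta(k^{2h})$ |
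| bounded-error | $\Theta(k^h)$ |

**Discussion.** If a bound $N$ on $n$ is known, one deterministic guess with $(NK)^{O(1)}$ symbols is certain to be right, and $K+1$ queries suffice. The term $K^2$ is thus the price of certainty without a bound on the number of states.

This term remains when the outputs are known to be $\{0,1\}$. On the machine of Theorem 2(2), a zero-error learner with exponent $c$ uses at most $2(hK^2)^c$ symbols with probability at least $1/2$. For $K$ large in terms of $c$, it therefore poses at least $K^2/48$ queries. With two outputs there are at most $2^{2K}$ signatures, so the term $K\log\log n$ is absorbed, and the deterministic and zero-error optima are both $\Theta(K^2)$.

The randomized learners run in expected time $(nK)^{O(1)}$. The deterministic learner finds its homing words by exhaustive search. Appendix A gives an explicit alternative that takes polynomial time for fixed $k$ and $h$. We have not optimized $c_0$, and make no claim about practical performance.

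## 5. Conclusions and Future Work

Bounded lookahead removes the need for equivalence queries. On strongly connected machines it also removes almost all dependence of the number of resets on the number of states, provided that queries are adaptive.

Several questions remain. Our bounds are not claimed to be tight for $n<4hK$. For preset output queries alone and fixed $k$ and $h$, a logarithmic factor separates Theorem 4 from $L^\#_h$. We also do not know whether the deterministic bound can be attained in time polynomial in both $n$ and $K$.

## Appendix A. Proofs

### Proof of Theorem 1

Suppose that $\mathcal M_1,\dots,\mathcal M_r$ are inequivalent to $\mathcal M$, and that each word separates $\mathcal M$ from at most one of them. If a run on $\mathcal M$ contains no query that separates it from $\mathcal M_i$, the same coin tosses give the same result on $\mathcal M_i$. On $\mathcal M$, such a query must therefore occur always for a zero-error learner, and with probability at least $2/3-1/3$ for a bounded-error learner. Summing over $i$ gives the lower bounds $r$ and $r/3$.

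Both parts use a gadget with states $d_1,\dots,d_h$ and $p_v$ for $1\le|v|\le h$, which leads to an outside state $d_0$:

- From $d_j$, every input leads to $d_{j-1}$ with output 0.
- From $p_{av}$, input $a$ leads to $p_v$ with output 0 if $v\ne\epsilon$, and to $d_0$ with output 1 if $v=\epsilon$. Every other input leads to $d_{|v|}$ with output 0.

All states outside the gadget output their own name on every input. Then all signatures are distinct. Gadget states at different distances from $d_0$ first output $d_0$ at different times, the earlier of which is at most $h$. The word $v$ separates $p_v$ from the other gadget states at its distance.

*Part 1.* Let $m=n-h-1$. The machine $\mathcal M$ has states $c_1,\dots,c_m,d_h,\dots,d_0$, where $c_1$ is initial and $d_0$ is a sink. For $i<m$, one input leads from $c_i$ to $c_{i+1}$. The other $(k-1)m+1$ transitions of the $c_i$ lead to $d_h$. For each such transition $e$ and each $w\in I^h$, redirect $e$ to $p_w$ and add the gadget states that become reachable. A word separates this machine from $\mathcal M$ exactly when its run takes $e$ and continues with $w$. Each word does this for at most one pair $(e,w)$.

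*Part 2.* Take the whole gadget and states $t_0=d_0,t_1,\dots,t_K$. Number the states $d_h$ and $p_w$ ($w\in I^h$) from 0 to $K$. For $i<K$, one input leads from $t_i$ to $t_{i+1}$. All remaining transitions of each $t_i$ lead to the state numbered $i$. This machine is strongly connected and has at most $(2K-2)+h+(K+1)\le4K$ states. Let $\mathcal M$ start in $d_h$ and $\mathcal M_w$ in $p_w$. A word separates the two exactly when it begins with $w$. ∎

### Proof of Theorem 2

Identify $I$ with $\mathbb Z_k$. Let $G$ be the transition graph on $\mathbb Z_h\times\mathbb Z_k^h$ in which input $a$, applied to $(j,x)$, adds $a$ to coordinate $j$ of $x$ and then increments $j$. We call $j$ the *layer* of the state. The following properties are immediate.

- **(G1)** $G$ is strongly connected, and each input permutes its states.
- **(G2)** Each transition leads to the next layer, so $h$ consecutive transitions leave $h$ different layers.
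- **(G3)** Distinct words of the same length $i\le h$, read from the same state, end with distinct transitions.

We use one probabilistic fact.

**(P)** *Suppose that the distinct transitions $t_1,\dots,t_D$ have uniform outputs in $\{0,1\}$, independent of each other and of all other outputs. Let $t_i'\ne t_i$ be transitions. Then the probability that $t_i$ and $t'_i$ have the same output for every $i$ is at most $2^{-D/2}$.*

To see this, fix all other outputs and consider the graph with edges $\{t_i,t_i'\}$. Outputs must be constant on each component. A component that contains a fixed output allows at most one assignment. Any other component contains at least two of the $t_i$ and allows two assignments. So at most $2^{D/2}$ of the $2^D$ assignments qualify.

For Part 1, let $\mathcal M$ be $G$ with each state outputting its name, and put $\theta=0$. For Part 2, put $\theta=1/(4h)$ and give $G$ random binary outputs. By (G1), (G3) and (P), two given states have the same signature with probability at most $2^{-K/2}$. For large $K$ we can therefore fix outputs that give a machine $\mathcal M\in\mathcal S_h$. In both parts the initial state $q_0$ is arbitrary. Let $T$ be a complete set of tests as in the statement.

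**Step 1: Extracting what the tests establish.** This step is related to the use of convergent tests by Simão et al. (2012) and to the foldings of Stallings (1983).

A *segment* is a pair $(s,u)$ of a state of $\mathcal M$ and a nonempty word. Relative to a finite set $C$ of segments we define:

- A *$C$-path* from $s$ is a word $u_1\cdots u_m$, with $m\ge0$, such that $(s\cdot u_1\cdots u_{i-1},u_i)\in C$ for all $i$.
- An *anchor* is a $C$-path from $q_0$. A *hub* is a state $q_0\cdot x$ with $x$ an anchor.
- A pair $(s,v)$ is *observed* if $xv$ is a prefix of a test for some anchor $x$ with $q_0\cdot x=s$.
- A pair $(s,v)$ is *blocked* if $(s,u)\in C$ for some prefix $u$ of $v$.
- A segment $(s,u)$ is *confirmed* if, for each $0\le i\le h$, the pair $(s,uw)$ is unobserved for at most $i\theta k^i$ words $w\in I^i$. In particular, a confirmed segment is observed.

Call $C$ *good* if its members are confirmed and it contains no two segments $(s,u)$ and $(s,uz)$ with $z\ne\epsilon$. For good $C$, each anchor has a unique factorization into segments. If one anchor is a prefix of another, its factorization is an initial part of the other's.

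Start with $C=\emptyset$. As long as there is a confirmed, unblocked segment, perform a *round*:

1. Add one such segment to $C$.
2. While $C$ contains $(s,u)$ and $(s,uz)$ with $z\neq\epsilon$, replace $(s,uz)$ by $(s\cdot u,z)$.

A replacement lowers the total length of the segments. Every anchor remains an anchor, so observed pairs remain observed. The new segment is confirmed: if $(s,uzw)$ is observed through the anchor $x$, then $(s\cdot u,zw)$ is observed through $xu$. Hence every round ends with a good set.

Suppose that the added segment $(s,u)$ is observed through $x$. Then the test prefix $xu$ becomes an anchor. It was not one before, since $(s,u)$ was unblocked. So there are finitely many rounds. For the final set $C$, every confirmed segment is blocked.

**Step 2: The final set contains $(s,a)$ for every state $s$ and input $a$.** Since $G$ is strongly connected, it suffices to prove this for hubs $s$. Suppose it fails. We construct a machine $\mathcal N$ that contradicts the completeness of $T$.

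The *tree states* of $\mathcal N$ are the unblocked pairs $(s,v)$, with $s$ a hub, that are observed or have $|v|\le h$. They are closed under taking prefixes of $v$. The states $(s,\epsilon)$ are *roots*, and $(q_0,\epsilon)$ is initial. The $a$-transition of a tree state $(s,v)$ is defined as follows.

1. If $(s,va)\in C$, it leads to the root $(s\cdot va,\epsilon)$.
2. If $(s,va)$ is a tree state, it leads to that state.
3. Otherwise it is an *exit*. Add a private copy of $G$ and choose an $a$-transition $y\to z$ in it. Let the exit lead to $z$, and redirect the chosen transition from $y$ to $(q_0,\epsilon)$.

In cases 1 and 2 the output is that of $\mathcal M$ in state $s\cdot v$ on input $a$. Exits and transitions of the copies are *free*, and their outputs are chosen later. For every such choice, $\mathcal N$ has the following five properties.

*(a) $\mathcal N$ agrees with $\mathcal M$ on $T$.* By induction on its length, every prefix of a test can be written as $xv$, where $x$ is an anchor and $\mathcal N$ reaches $(q_0\cdot x,v)$ without taking an exit. Indeed, if $xva$ is a test prefix and case 1 does not apply, then $(q_0\cdot x,va)$ is observed and unblocked.

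*(b) A root $(s,\epsilon)$ has the signature of $s$ in $\mathcal M$.* An exit from $(s',v)$ requires $|v|\ge h$, so no exit is taken in the first $h$ steps from a root.

*(c) For each non-root $p$ there is a set $D_p$ of more than $\theta K$ words in $I^h$ whose runs from $p$ visit no root and end with distinct free transitions.*

First let $p$ lie in a copy of $G$. By (G2) and (G3), the words that take the redirected transition all share one nonempty prefix. At least $K/2>\theta K$ words avoid it, and (G3) applies to them.

Now let $p=(s,u)$ be a tree state with $u\ne\epsilon$. It is unblocked, hence not confirmed. So for some $i\le h$, more than $i\theta k^i$ words $w\in I^i$ make $(s,uw)$ unobserved. We claim that more than $\theta k^i$ of them also make it unblocked. For $i=0$ this is clear. For $i\ge1$, a blocked pair $(s,uw)$ extends a unique $(s,uw')\in C$, and $w'\neq\epsilon$. That segment is confirmed, so at most a fraction $(i-1)\theta$ of its extensions of this length are unobserved. Thus at most $(i-1)\theta k^i$ of the unobserved pairs are blocked, which proves the claim.

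Every extension of an unobserved, unblocked pair is again unobserved and unblocked, because members of $C$ are observed. So the set $D_p$ of words $w\in I^h$ with $(s,uw)$ unobserved and unblocked has more than $\theta K$ elements.

For $w\in D_p$ we have $|uw|>h$, so $(s,uw)$ is not a tree state. The run from $p$ therefore follows case 2 until it takes an exit, and then makes at most $h-1$ steps from $z$. By (G2) it does not take the redirected transition. Two such words either use different exits, or use the same exit and are covered by (G3). In both cases their last transitions are distinct and free.

*(d) If $w\in D_p$ and $p'\ne p$, then the runs on $w$ from $p$ and $p'$ end with different transitions.* By (G1) and the construction, a non-root has at most one incoming transition for each input. If the last transitions were equal, we could trace both runs backwards and obtain $p'=p$.

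*(e) $\mathcal N$ is strongly connected.* The proper prefixes of a segment in $C$ are observed and unblocked, so anchors lead to all roots. All tree states are reachable from roots. All states of a copy are reachable from its state $z$, since shortest paths from $z$ do not use $y\to z$.

Conversely, each state of a copy reaches $y$ and then $(q_0,\epsilon)$. Each non-root tree state reaches a copy, by (c). From a root $(s,\epsilon)$, a word that leads from $s$ to $q_0$ in $\mathcal M$ either visits a non-root or ends in $(q_0,\epsilon)$.

We now choose the free outputs so that all signatures in $\mathcal N$ differ. By (b), only pairs that contain a non-root need attention.

In Part 1, give each free transition its own new output. Then (c) and (d) separate each non-root from every other state.

In Part 2, use independent random bits. By (c), (d) and (P), a given pair has equal signatures with probability at most $2^{-K/(8h)}$. Let $B\le2^{K/(20h)}$ be the total length of $T$. An observed, unblocked pair is determined by a test prefix $xv$, since $x$ must be the longest anchor that is a prefix of this word. Hence $\mathcal N$ has at most $(B+1+2hK^2)(1+khK)$ states. The probability that some pair has equal signatures is therefore at most $K^{O(1)}2^{-K/(40h)}$. As $h\le\log_2K$, this is below 1 for large $K$.

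In both parts we obtain $\mathcal N\in\mathcal S_h$. By our supposition there is a non-root tree state $(s,a)$, so by (c) the machine $\mathcal N$ contains a copy of $G$. It is minimal and has more states than $\mathcal M$, so the two are inequivalent. Together with (a), this contradicts completeness.

**Step 3: Counting at the halfway point.** Let $\psi_j(C)$ be the number of segments in $C$ whose run in $\mathcal M$ contains a transition that leaves layer $j$. A replacement substitutes a suffix of a run for that run, so it does not increase $\psi_j$. Thus $\max_j\psi_j$ grows by at most 1 per round. It starts at 0 and, by Step 2, ends above $K$. So after some round
$$\max_j\psi_j(C)=r:=\lfloor K/2\rfloor .$$
Fix this good set $C$, and a layer $j$ that attains the maximum.

Call $w\in I^h$ *live* at a state $s$ if it is a prefix of a $C$-path from $s$. At most $r$ words are live at $s$. To see this, let $j'$ be the layer left by the $h$-th transition from $s$, and assign to a live word the segment in which its last letter falls. By (G2), the last transition of the word is the first transition of that segment to leave layer $j'$. By (G3), the segment therefore determines the word. There are $\psi_{j'}(C)\le r$ such segments.

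Each of the $r$ segments $(s,u)$ counted by $\psi_j$ is confirmed. So there are at least $K-r-h\theta K$ words $w\in I^h$ such that $(s,uw)$ is observed and $w$ is not live at $s\cdot u$. Charge each such triple $(s,u,w)$ to a test with a prefix $xuw$, where $x$ is an anchor that leads to $s$.

Each test is charged at most twice. Let $u_1\cdots u_m$ be the factorization of the longest anchor that is a prefix of the test. A triple charged to this test has $xu=u_1\cdots u_i$ and $u=u_i$ for some $i$, and $i$ determines the triple. Since $w$ is not live, $|u_{i+1}\cdots u_m|<h$. Take the least such $i$. By (G2), at most one later segment of the factorization has a transition leaving layer $j$, so at most one later index is charged.

We conclude that
$$|T|\ \ge\ \tfrac12\, r\,(K-r-h\theta K).$$
For $\theta=0$ this is $\frac12\lfloor K^2/4\rfloor\ge K^2/9$. For $\theta=1/(4h)$ it is at least $\frac12\cdot\frac K3\cdot\frac K4=K^2/24$. ∎

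### Proof of Theorem 3

Call a transition *loose* if it leads to $q_0$ and no other transition has its output. We construct machines $\mathcal M_i\in\mathcal S_h$ with $n_i$ states such that

- $n_iK\le K^{(c+2)^i}$, and
- some loose transition $e_i$ is not used by the first $i(K-1)$ queries that the learner poses on $\mathcal M_i$.

The learner cannot halt before it has used $e_i$, because replacing the output of $e_i$ by a new symbol gives an inequivalent member of $\mathcal S_h$. So it poses more than $i(K-1)$ queries on $\mathcal M_i$. Taking $i=\lfloor\log_{c+2}\log_Kn\rfloor$ then proves the theorem.

Let $\mathcal M_0$ have one state and $k$ different outputs. Given $\mathcal M_i$, let $T$ consist of the first $(i+1)(K-1)$ queries on $\mathcal M_i$, or of all queries if there are fewer. At most $K-1$ of them use $e_i$. From each of these take the suffix after the first use of $e_i$. Let $U$ be the set of prefixes of these suffixes, including $\epsilon$.

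To obtain $\mathcal M_{i+1}$, add a state $[u]$ for each $u\in U$ and redirect $e_i$ to $[\epsilon]$. If $ua\in U$, input $a$ leads from $[u]$ to $[ua]$, with the output of $\mathcal M_i$ in state $q_0\cdot u$ on input $a$. Otherwise it leads to $q_0$ with a new output of its own.

The two machines agree on $T$, so the learner poses the same queries up to this point. The transitions with new outputs are loose and are not used by $T$. Let $e_{i+1}$ be any of them.

*Strong connectivity.* Shortest paths from $q_0$ in $\mathcal M_i$ do not use $e_i$, so all old states remain reachable, and hence so are the new ones. Every new state reaches $q_0$. Every old state reaches $q_0$ or $[\epsilon]$.

*Old states have distinct signatures.* Take a shortest word that separates two states in $\mathcal M_i$. If one run used $e_i$ before the last step, the other would use it at the same step, because their outputs agree. The runs would then coincide from there on, which is impossible. So the word still separates the two states in $\mathcal M_{i+1}$.

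*A new state $[u]$ has a unique signature.* The set $U$ has at most $K-1$ maximal words, so $uw\notin U$ for some $w\in I^h$. The run from $[u]$ on $w$ reaches some state $[uw']$ and there emits an output that occurs nowhere else. Any state with the same response must also reach $[uw']$ on $w'$. Since $[v]$ is the only predecessor of $[va]$, that state is $[u]$.

*Size.* The total length of $T$ is at most $\mu^c$, where $\mu=n_iK\ge2$. Hence
$$n_{i+1}K\le(n_i+1+\mu^c)K\le2\mu+\mu^{c+1}\le\mu^{c+2}.$$
This completes the induction. ∎

### Proof of Theorem 4

For $z\in I^{n-1}$, the lock $\mathcal M_z$ has states $0,\dots,n-1$ and initial state 0. Input $z_{j+1}$ leads from $j$ to $j+1$, and all other transitions lead to 0. Every state outputs its name, so $\mathcal M_z\in\mathcal S_h$. The responses to words of length at most $j+1$ determine $z_1\cdots z_j$ and are determined by it. Equivalence queries are answered with the first counterexample in length-lexicographic order.

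Choose $z$ uniformly at random, and put $B=12(nK)^c$ and $R=\lfloor(n-3)/m\rfloor$. For $i\le R$, call the $i$-th query *lucky* if

- it is an output query that contains $z_{(i-1)m+1}\cdots z_{im}$ as a factor, or
- it is an equivalence query whose hypothesis is correct on all words of length at most $im+1$.

If the $i$-th query is not lucky, its answer is determined by $z_1\cdots z_{im}$. An output query that is not lucky does not reach state $im$, and an equivalence query that is not lucky has a counterexample of length at most $im+1$.

Fix the coin tosses. If no earlier query was lucky, the $i$-th query is determined by $z_1\cdots z_{(i-1)m}$, and the next $m$ letters of $z$ are still uniform. An output query of length at most $B$ is then lucky with probability at most $Bk^{-m}$. An equivalence query is lucky with probability at most $k^{-m}$.

If the learner halts after at most $R$ queries, one of four events occurs.

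1. Its result is wrong. This has probability at most $1/3$.
2. It sends more than $B$ symbols. By Markov's inequality this has probability at most $1/12$.
3. It sends at most $B$ symbols and some query is lucky. This has probability at most $RBk^{-m}\le1/12$.
4. It halts after at most $R$ queries, none of them lucky, with a correct result. That result is determined by $z_1\cdots z_{n-3}$, so this has probability at most $k^{-2}\le1/4$.

So with probability at least $1/4$ the learner poses at least $R+1\ge(n-3)/m$ queries. The bound holds on average over $z$, and hence for some $z$. ∎

### Proof of Theorem 5

Let $\mathcal M$ be the target. We use the following form of the argument behind the W-method (Vasilevskii, 1973; Chow, 1978).

**(W)** *Let $q$ be a state of an $h$-FSM and $s$ a state of an FSM $\mathcal H$. For each state $t$ of $\mathcal H$ let $a_t$ lead from $s$ to $t$, with $a_s=\epsilon$. If $q$ and $s$ respond equally to all words $a_tv$ with $v\in I^{h+1}$, they are equivalent.*

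Indeed, put $f(t)=q\cdot a_t$. Then $f(t)$ has the signature of $t$. For each input $a$, both $f(t)\cdot a$ and $f(t\cdot a)$ have the signature of $t\cdot a$, so they are the same state. Thus $f$ preserves transitions and outputs, and $f(s)=q$.

**Homing words.** A word is *homing* if the response to it determines the state in which it ends. Let $N\ge K$, and let $\eta$ consist of $3N^4$ independent uniform blocks from $I^h$. Consider the runs on $\eta$ from two states of an $h$-FSM with at most $N$ states. Whenever the runs are in different states, the next block separates them with probability at least $1/K$. Hence $\eta$ fails to be homing with probability at most
$$N^2(1-1/K)^{3N^4}\le N^2e^{-3N^3}.\tag{1}$$
Up to renaming of states and outputs, there are at most $N(kN^2)^{kN}\le N^{3N^2+1}$ transition and output tables with at most $N$ states. Since $N^{3N^2+3}e^{-3N^3}<1$ for $N\ge2$, some word $\eta_N$ of this length is homing for all $h$-FSMs with at most $N$ states.

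There is also an explicit choice. By the same estimate, each such machine has a homing word of $\lceil2K\ln N\rceil+1$ blocks. A word with a homing factor is homing. So the concatenation of all words with that many blocks can serve as $\eta_N$, and its length is polynomial in $N$ for fixed $k$ and $h$.

**Exploring without resets.** The procedure $\mathsf{Explore}(N,\eta)$ runs inside one query. It keeps a copy of $L^\#_h$ for each response to $\eta$ seen so far, and repeats the following.

1. Apply $\eta$ and select the copy that belongs to the response.
2. If this copy has finished, return its hypothesis $\mathcal H$, whose initial state is the presumed current state.
3. Otherwise apply the word of the copy's next query, and pass the response to the copy.

The procedure gives up if there are more than $N$ copies, if a copy finds more than $N$ basis states or cannot proceed with the answers it receives, or if $\mathcal H$ is not strongly connected. Each copy poses at most $NkK$ queries of length at most $N+h$. So $\mathsf{Explore}$ sends $N^{O(1)}$ symbols when $\eta$ has $3N^4$ blocks.

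Suppose that $n\le N$ and $\eta$ is homing. Then there are at most $n$ responses to $\eta$, and each copy is always served from the same state of $\mathcal M$. By the correctness of $L^\#_h$, the procedure returns a machine isomorphic to $\mathcal M$, started in the true current state.

Call a strongly connected $\mathcal H$ *right* if one of its states is equivalent to a state of $\mathcal M$. Since both machines are strongly connected, every state of either is then equivalent to a state of the other. Rule (R1) therefore finds a state of $\mathcal H$ with the signature of $q_0$, and this state is equivalent to $q_0$. Rules (R2) and (R3) then succeed.

**Deterministic guesses.** Guess number $i=0,1,\dots$ runs $\mathsf{Explore}(N,\eta_N)$ with $N=K^{2^i}$. It is right once $N\ge n$. So the number of guesses is
$$g\le1+\lceil\log_2\log_K\max(n,K)\rceil,$$
and $N$ never exceeds $\max(K,n^2)$.

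**Randomized guesses.** Within one query, go through the stages $N=K,2K,4K,\dots$. In each stage run $\mathsf{Explore}(N,\eta)$ with a fresh random $\eta$. If it returns $\mathcal H$, perform $N^4$ trials while tracking the presumed current state of $\mathcal H$. A trial chooses a state $t$ of $\mathcal H$ and a word $v\in I^{h+1}$ uniformly, and applies a shortest word from the presumed state to $t$, followed by $v$. If all trials agree with $\mathcal H$, accept $\mathcal H$ and end the query. In all other cases go to the next stage.

If $\mathcal H$ is not right, the presumed and true current states are never equivalent. By (W), each trial then reveals a difference with probability at least $1/(NkK)\ge N^{-3}$, whatever the size of $\mathcal M$. So the guess is wrong with probability at most $\sum_{N\ge2}e^{-N}<1/3$.

A stage with $N\ge n$ accepts whenever $\eta$ is homing. By (1), the guess therefore ends with probability 1, and for every fixed $d$ its last value of $N$ satisfies
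$$\mathbb E[N^d]=O(\max(n,K)^d).\tag{2}$$
The $K$ initial queries and one such guess give Part 3. For Part 2, successive guesses are independent, so their number $g$ satisfies $\Pr[g>i]\le3^{-i}$ and $\mathbb E[g]\le3/2$.

**Correctness of the result.** Every $\rho_w$ stored by (R2) is a loop of $\mathcal M$, because signatures determine states. Suppose that (R3) returns $\mathcal H$. We show by induction that every $u_i$ is a loop of $\mathcal M$.

If $u_1,\dots,u_{i-1}$ are loops of $\mathcal M$, then in each of the $K$ queries both machines start $u_i$ in their initial states. In the query for $w$, the word $u_i$ is followed by $w$. Since all responses agree, $q_0\cdot u_i$ has the signature of the initial state of $\mathcal H$, which is that of $q_0$. Hence $q_0\cdot u_i=q_0$.

It follows that $\mathcal M$ and $\mathcal H$ agree on every $u_i$, and so on every $a_tv$. By (W) they are equivalent.

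This argument does not use strong connectivity of the target. Apply it with $\mathcal H$ equal to a given member of $\mathcal S_h$. The $K$ initial queries, the $K^2$ queries of (R2) and the $K$ queries of (R3) then form a set that is complete for this member within all $h$-FSMs. This is the last claim of the theorem.

**Cost.** The signature of $q_0$ costs $K$ queries, and the successful steps of (R2) cost $K^2$ in total. Each guess costs one query. Before the next guess or termination, it is followed by at most one failed step of (R2) or one application of (R3), which costs $K$ queries. The total is at most
$$K^2+K+(K+1)g .$$
The bounds on $g$ give the query counts in Parts 1 and 2.

Let $N_*$ be the largest value of $N$ used. All hypotheses have at most $N_*$ states, so the learner sends at most $gN_*^d$ symbols for an absolute constant $d$. In the deterministic case this is $(nK)^{O(1)}$. In the randomized case, the Cauchy–Schwarz inequality and (2) give
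$$\mathbb E[gN_*^d]^2\le\mathbb E[g^2]\,\mathbb E[N_*^{2d}]\le\mathbb E[g^2]\,\mathbb E[g]\,\mathbb E[N^{2d}]=(nK)^{O(1)} .$$
Since $nK\ge2$, all constants can be absorbed into one exponent $c_0$. ∎
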